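\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Continuity in the multiplier rules]{On the continuity assumption in the multiplier rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $q$ equality constraints which are Fr\'echet-differentiable at a solution, with independent differentials. Their nonlinear terms depend on prescribed variables and are continuous in prescribed variables only. Under a nondegeneracy condition on these data, we prove that the multiplier rule holds for all such constraints if and only if the Jacobian has a right inverse whose dependence graph has no discontinuous arc on a cycle. For $q\geq 2$ our counterexamples have remainders $O(|x|(\log\frac1{|x|})^{-1/(q-1)})$. For each $q\geq 2$ we give a class of systems in which this $O$ cannot be replaced by $o$.
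\end{abstract}
\maketitle
\noindent M.S.C. 2020: 90C30, 90C46, 26B10.

\section{Introduction}
Given real functions $\phi$, $g_1,\dots,g_p$, $h_1,\dots,h_q$ on an open ball $\Omega\subset\R^n$ centered at $0$, we study the problem
\[
({\mathcal M})
\left\{
\begin{array}{rl}
\text{Maximize} & \phi(x),\quad x\in\Omega,\\
\text{subject to} & g_i(x)\geq 0\quad (1\leq i\leq p),\\
\text{and} & h_j(x)=0\quad (1\leq j\leq q),
\end{array}
\right.
\]
at a solution which we place at $0$. Halkin \cite{Ha} obtained the Fritz John conditions for data which are differentiable at $0$ and continuous near $0$. Blot \cite[Theorem 3.2]{Bl} removed the continuity near $0$ of $\phi$ and of the $g_i$, and kept that of the $h_j$. We ask how much of this remaining assumption can be removed.

It cannot be removed altogether, by an example of Fern\'andez \cite{Fe}; see also \cite{Xi}. But it is not always needed. The equations $z_{t+1}=f_t(z_t,u_t)$ of a control system with free endpoint can be solved one after the other, whatever the $f_t$ are. So the answer depends on which variables enter which equation. We prescribe this structure, the Jacobian, and the variables in which each nonlinear term is continuous, and we call these data a \emph{pattern}.

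We give a condition (C) of linear algebra under which the multiplier rule holds for all the constraints with a given pattern. Our main result is the converse: when (C) fails, there is a counterexample with that pattern, with a linear objective and linear inequality constraints. The converse assumes a nondegeneracy condition (G), which says that the variables in which a term may be discontinuous are not all frozen by the linearized equations. It is false without (G).

We also determine how close to linear the counterexamples can be, in the worst case over the patterns with $q\geq2$ equations which satisfy (G) and not (C). For $q=2$ this case is attained by the system
\[
\nu_1+\nu_2+\nu_3=r(\tau,y),\qquad y=f_1(\nu_1)+f_2(\nu_2)+f_3(\nu_3)
\]
in $\R^5$, where the $f_l$ are continuous and $r$ need not be. The multiplier rule holds if these four functions are $o(|x|/\log\frac1{|x|})$, and it can fail if they are $O(|x|/\log\frac1{|x|})$.

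Sufficiency comes from Brouwer's theorem. For necessity, we turn the failure of (C) into a polynomial identity between linear forms, and we violate this identity by rounding. The lower bound rests on an approximate linearity property of sums of three functions of one variable.

Among related works, Hurwicz and Richter \cite{HR1,HR2} treat implicit functions and multipliers without continuous differentiability, and find constraint qualifications which are minimal among those expressed by the Jacobian. Yilmaz \cite{Yi} extends Blot's theorems to normed spaces, with equality constraints which are still continuous near the solution. Bachir and Blot \cite{BB} allow infinitely many constraints, and Bachir and Lyu \cite{BL} weaken the differentiability of the inequality constraints. Our patterns are the partially separable structures of Griewank and Toint \cite{GT}, with continuity data added. The positive half of our criterion is an easy combination of Halkin's fixed point argument with successive substitution, whose use along an acyclic dependence graph is classical \cite{Ro}. We know of no earlier form of the converse or of the logarithmic threshold.

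Section 2 contains the definitions and Section 3 the statements. The three theorems are proved in Sections 4, 5 and 6, and two corollaries in Section 7.

\section{Notation and recall}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $L^\perp$ for the space of linear forms which vanish on a subspace $L$.

\begin{definition}
A \emph{pattern} ${\mathcal S}$ with $q\geq1$ equations consists of linearly independent linear forms $a_1,\dots,a_q$ on $\R^n$, of disjoint finite sets ${\mathcal E}_1,\dots,{\mathcal E}_q$, and of two subspaces $N_e\subset L_e$ of $\R^n$ for each $e$ in these sets. A mapping $h:\Omega\to\R^q$ \emph{has the pattern} ${\mathcal S}$ when
\[
h_j=a_j+\sum_{e\in{\mathcal E}_j}r_e\qquad(1\leq j\leq q),
\]
where each \emph{term} $r_e:\Omega\to\R$ has the following properties.
\begin{enumerate}
\item[(i)] $r_e(0)=0$ and $r_e(x)=o(|x|)$ as $x\to0$.
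\item[(ii)] $r_e(x)=r_e(x')$ whenever $x-x'\in N_e$.
\item[(iii)] $r_e$ is \emph{continuous along} $L_e$: its restriction to each set $\Omega\cap(x+L_e)$ is continuous.
\end{enumerate}
\end{definition}

Thus $Dh_j(0)=a_j$. The choice $L_e=\R^n$ makes $r_e$ continuous, while with $L_e=N_e$ property (iii) adds nothing. We put
\[
E_0:=\bigcap_{j}{\rm Ker}\,a_j,\qquad N^j:=\bigcap_{e\in{\mathcal E}_j}N_e,\qquad L^j:=\bigcap_{e\in{\mathcal E}_j}L_e,
\]
an empty intersection being $\R^n$.

A \emph{right inverse} is a family $v_1,\dots,v_q\in\R^n$ with $a_i(v_j)=\delta_{ij}$. Its \emph{graph} has the vertices $1,\dots,q$, and an arc $j\to i$ when $v_j\notin N^i$. Such an arc means that correcting equation $j$ in the direction $v_j$ may disturb equation $i$. The arc is \emph{discontinuous} when $v_j\notin L^i$. Cycles are directed, and a loop $j\to j$ counts as a cycle. Our two conditions are the following.
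\begin{enumerate}
\item[(C)] There is a right inverse whose graph has no discontinuous arc on a cycle.
\item[(G)] $E_0\not\subset L_e$ for every $e$ such that $L_e\neq\R^n$.
\end{enumerate}
When the $L_e$ are coordinate subspaces, (G) holds as soon as no coordinate vanishes identically on $E_0$.

\begin{definition}\label{rule}
Let $h$ have the pattern ${\mathcal S}$. We say that \emph{the multiplier rule holds for $h$} when the following is true for all $p\geq0$ and all $\phi,g_1,\dots,g_p$. If $0$ is a local solution of $({\mathcal M})$, if $\phi$ and the $g_i$ with $g_i(0)=0$ are Fr\'echet-differentiable at $0$, and if the other $g_i$ are lower semicontinuous at $0$, then
\begin{equation}\label{FJ}
\lambda^0D\phi(0)+\sum_{i:\,g_i(0)=0}\lambda^iDg_i(0)+\sum_j\mu^ja_j=0
\end{equation}
for some real $\mu^j$ and some nonnegative $\lambda^0,\lambda^i$, the latter not all zero.
\end{definition}

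This contains the Karush-Kuhn-Tucker form. Indeed, if some $w\in E_0$ satisfies $Dg_i(0)w>0$ for all active $i$ (the Mangasarian-Fromovitz condition), then evaluating \eqref{FJ} at $w$ shows that $\lambda^0\neq0$.

A vector $w$ is \emph{tangent} to $h^{-1}(0)$ when there are $t_m\downarrow0$ and $x_m\in h^{-1}(0)$ with $x_m/t_m\to w$. The next fact is standard.

\begin{lemma}\label{tan}
If the vectors of a dense subset of $E_0$ are tangent to $h^{-1}(0)$, then the multiplier rule holds for $h$.
\end{lemma}
\begin{proof}
The set of the $w\in E_0$ at which $D\phi(0)$ and the active $Dg_i(0)$ are all positive is open in $E_0$. It contains no tangent vector, because the corresponding $x_m$ would be admissible and better than $0$ for large $m$. So it is empty. By Gordan's theorem of the alternative, a nontrivial nonnegative combination of these forms vanishes on $E_0$. It is then a combination of the $a_j$.
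\end{proof}

For an integer $k\geq1$ we set
\[
\eta_k(t):=\Big(\log\frac1t\Big)^{-1/k}\quad(0<t<1),\qquad\eta_k(0):=0.
\]
The mean value theorem in the variable $\log\frac1t$ gives $0\leq\eta_k(t)-\eta_k(u)\leq\eta_k(t)^{k+1}\log\frac tu$ for $0<u\leq t<1$. For each fixed $B>0$ we have $\eta_k(Bt)/\eta_k(t)\to1$ as $t\downarrow0$. Since $u\log\frac tu\leq t$, it follows that
\begin{equation}\label{slow}
\sup_{0\leq u\leq Bt}u\,|\eta_k(u)-\eta_k(t)|=O\big(t\,\eta_k(t)^{k+1}\big)\qquad(t\downarrow0).
\end{equation}

\section{The main results}
We begin with the positive statement.

\begin{theorem}\label{th1}
Let ${\mathcal S}$ satisfy {\rm (C)} and let $h$ have the pattern ${\mathcal S}$. Then the following hold.
\begin{enumerate}
\item[(a)] There is a mapping $\psi$ from a neighborhood of $0$ in $E_0$ into $\R^n$ such that $h(u+\psi(u))=0$ and $\psi(u)=o(|u|)$.
\item[(b)] The multiplier rule holds for $h$.
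\end{enumerate}
\end{theorem}

Under (G), no further continuity can be removed.

\begin{theorem}\label{th2}
Let ${\mathcal S}$ be a pattern with $q$ equations which satisfies {\rm (G)} and not {\rm (C)}, and let $k:=\max\{q-1,1\}$. There are a ball $\Omega$, a mapping $h$ on $\Omega$ with the pattern ${\mathcal S}$, and linear forms $\phi,g_1,\dots,g_p$ with the following properties.
\begin{enumerate}
\item[(a)] Each term $r_e$ is a finite sum of Borel functions, each of one linear form, and $r_e(x)=O(|x|\,\eta_k(|x|))$.
\item[(b)] $0$ is the only admissible point of $({\mathcal M})$, hence its solution.
\item[(c)] Some $w\in E_0$ satisfies $\phi(w)>0$ and $g_i(w)>0$ for all $i$. Hence \eqref{FJ} forces all the multipliers to be zero.
\end{enumerate}
\end{theorem}

So, for a pattern which satisfies (G), the multiplier rule holds for all $h$ with this pattern exactly when (C) holds.

To see that the estimate in (a) is optimal, let $k\geq1$ and $q=k+1$. Write the points of $\R^{3k+2}$ as $x=(\tau,\nu^1,\dots,\nu^k,y)$ with $\nu^i\in\R^3$, and put $\Sigma\nu:=\nu_1+\nu_2+\nu_3$. Let $a_i(x):=\Sigma\nu^i$ for $i\leq k$, and $a_{k+1}(x):=y$. We denote by ${\mathcal S}_q$ the pattern of the systems
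\begin{equation}\label{chain}
\begin{aligned}
h_1(x)&=a_1(x)-r(\tau,y),\\
h_{i+1}(x)&=a_{i+1}(x)-f_{i1}(\nu^i_1)-f_{i2}(\nu^i_2)-f_{i3}(\nu^i_3)\qquad(1\leq i\leq k),
\end{aligned}
\end{equation}
in which the $f_{il}$ are continuous. Thus $N_e=L_e=\{\tau=y=0\}$ for the term $-r$, while $N_e=\{\nu^i_l=0\}$ and $L_e=\R^{3k+2}$ for the term $-f_{il}$.

\begin{theorem}\label{th3}
For every $q\geq2$ the following hold.
\begin{enumerate}
\item[(a)] ${\mathcal S}_q$ satisfies {\rm (G)} and not {\rm (C)}. So the multiplier rule fails for some system \eqref{chain} whose terms are all $O(|x|\,\eta_{q-1}(|x|))$.
\item[(b)] The multiplier rule holds for every system \eqref{chain} whose terms are all $o(|x|\,\eta_{q-1}(|x|))$.
\end{enumerate}
\end{theorem}

In particular Theorem \ref{th2} would be false with terms $O(|x|^{1+\alpha})$, for any $\alpha>0$.

Our first corollary concerns constraints with no sparsity, and does not need (G). The fixed point proof of Halkin's implicit function theorem uses continuity only along one complement of $E_0$. The corollary says that a complement common to all the equations is also necessary.

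\begin{corollary}\label{co1}
Let $n>q$, let $a_1,\dots,a_q$ be independent linear forms and let $L^1,\dots,L^q$ be subspaces of $\R^n$. The following are equivalent.
\begin{enumerate}
\item[(i)] The multiplier rule holds for every $h$ such that $h(0)=0$ and each $h_j$ is continuous along $L^j$ and has the Fr\'echet-differential $a_j$ at $0$.
\item[(ii)] $E_0+(L^1\cap\dots\cap L^q)=\R^n$.
\end{enumerate}
\end{corollary}

The second corollary concerns a control system with fixed endpoints,
\begin{equation}\label{ctrl}
z_{t+1}-f_t(z_t,u_t)=0\quad(0\leq t<T),\qquad z_0=z_T=0.
\end{equation}
The unknowns are the states $z_1,\dots,z_{T-1}\in\R^d$ and the controls $u_0,\dots,u_{T-1}\in\R^m$. Each $f_t$ vanishes at $0$ and is Fr\'echet-differentiable there, with given partial differentials $A_t$ and $B_t$.

\begin{corollary}\label{co2}
Let $0\leq\theta<T$, and let $V$ be the space of the states which the system $z_{t+1}=A_tz_t+B_tu_t$ can reach at date $T$ from the state $0$ at date $\theta+1$.
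\begin{enumerate}
\item[(a)] If $V=\R^d$, the multiplier rule holds for \eqref{ctrl} as soon as the $f_t$ with $t>\theta$ are continuous near $0$.
\item[(b)] Suppose that $V\neq\R^d$, and that the linearized equations of \eqref{ctrl} are independent and have a solution with $(z_\theta,u_\theta)\neq0$. Then the rule fails for some $f_0,\dots,f_{T-1}$ with the given differentials which, except $f_\theta$, are continuous near $0$.
\end{enumerate}
\end{corollary}

When all the $L_e$ equal $\R^n$, every right inverse satisfies (C), and Theorem \ref{th1} gives Blot's rule for independent $Dh_j(0)$. (For dependent differentials the Fritz John conditions are trivial.) Here is a small case where less continuity suffices.

\begin{example}
On $\R^3$ take $h_1=x_1+r_1(x_2+x_3)$ and $h_2=x_2+r_2(x_1+x_3)$. Condition (G) holds, and the right inverses are $v_1=(1,0,a)$, $v_2=(0,1,b)$. If $r_1$ is continuous, $(a,b)=(-1,0)$ gives (C). By symmetry the continuity of $r_2$ is also enough. If neither is assumed, avoiding loops forces $a=b=0$, which creates the cycle $1\to2\to1$. So either continuity assumption can be removed, but not both.
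\end{example}

\begin{remark}
Condition (G) cannot be omitted from Theorem \ref{th2}. Take $h_1=y_1-f(\tau)$ and $h_2=y_2-r(y_1+y_2)$, with only $f$ assumed continuous. Every right inverse has a discontinuous loop at $2$, but the rule holds.

Indeed, if $f$ has zeros $\tau_m\downarrow0$, then $h(\tau_m,0,0)=0$. Otherwise $f$ has a constant sign on some interval $(0,\epsilon)$. For large $m$ choose $z_m$ of this sign, so small that $|r(z_m)|\leq|z_m|/2$ and that $z_m-r(z_m)$ lies strictly between $0$ and $f(1/m)$. Then $z_m-r(z_m)=f(\tau_m)$ for some $\tau_m\in(0,1/m)$. The point $(\tau_m,f(\tau_m),r(z_m))$ is a zero of $h$, and $|r(z_m)|\leq|f(\tau_m)|=o(\tau_m)$. So $(1,0,0)$ is tangent in both cases. The same is true of $(-1,0,0)$, and Lemma \ref{tan} applies. Beyond Corollary \ref{co1}, we do not classify the patterns which violate (G).
\end{remark}

\section{Proof of Theorem \ref{th1}}
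Let $v_1,\dots,v_q$ be given by (C). Number the strongly connected components $C_1,\dots,C_s$ of its graph so that no arc goes from a component to an earlier one. An arc inside a component lies on a cycle, and $N^i\subset L^i$. Therefore, for $i\in C_l$,
\begin{equation}\label{blocks}
v_j\in L^i\ \text{ if } j\in C_l,\qquad v_j\in N^i\ \text{ if } j\in C_{l+1}\cup\dots\cup C_s.
\end{equation}

For small $u\in E_0$ let $\varrho(u)$ be the supremum of $|h_i(x)-a_i(x)|$ over all $i$ and all $|x|\leq2|u|$. Then $\varrho(u)=o(|u|)$. So, for small $u$, we have $|\sum_jy_jv_j|\leq|u|$ on the cube $Q:=[-\varrho(u),\varrho(u)]^q$, and
\[
\Theta_i(y):=-(h_i-a_i)\Big(u+\sum_jy_jv_j\Big)
\]
defines a mapping $\Theta$ of $Q$ into itself. By \eqref{blocks}, for $i\in C_l$ the function $\Theta_i$ does not depend on the variables of the later components. It is jointly continuous in $(y_j)_{j\in C_l}$ when the other variables are fixed.

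Brouwer's theorem gives $(y_j)_{j\in C_1}$ such that $y_i=\Theta_i(y)$ for $i\in C_1$, whatever the other variables are. We freeze these values and do the same for $C_2$, and so on. We obtain a fixed point $y$ of $\Theta$, and we put $\psi(u):=\sum_jy_jv_j$. Since $a_i(u+\psi(u))=y_i$, we have $h(u+\psi(u))=0$, and $|\psi(u)|=O(\varrho(u))$. This proves (a).

Taking $u=tw$ with $t\downarrow 0$ shows that every $w\in E_0$ is tangent. So (b) follows from Lemma \ref{tan}. \qed

\section{Proof of Theorem \ref{th2}}
The proof has four steps.

\subsection{First step: an elimination procedure}
For $J\subset I\subset\{1,\dots,q\}$ put
\begin{gather*}
W(I,J):=\bigcap_{i\in J}L^i\cap\bigcap_{i\in I\setminus J}N^i,\\
\Phi_I(J):=\{j\in J:\ \text{some } u\in W(I,J)\text{ has } a_i(u)=\delta_{ij}\text{ for all } i\in I\}.
\end{gather*}
Start with $I=\{1,\dots,q\}$. The sequence $J^0:=I$, $J^{d+1}:=\Phi_I(J^d)$ decreases to a set $J$ with $\Phi_I(J)=J$. If $J\neq\emptyset$, remove $J$ from $I$ and start again.

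We claim that if this procedure exhausts $\{1,\dots,q\}$, then (C) holds. Let $J_1,J_2,\dots$ be the sets removed, in order. Put $I_l:=J_l\cup J_{l+1}\cup\cdots$ and $W_l:=W(I_l,J_l)$. For $l'<l$ we have $W_{l'}\subset\bigcap_{i\in I_l}N^i\subset W_l$. For $j\in J_l$ choose $u_j\in W_l$ with $a_i(u_j)=\delta_{ij}$ for $i\in I_l$, and define, by induction on $l$,
\[
v_j:=u_j-\sum_{i\notin I_l}a_i(u_j)\,v_i .
\]
Then $v_j\in W_l$, and $(v_j)$ is a right inverse. No arc goes from $J_l$ to $I_{l+1}$, so every cycle stays inside one $J_l$. For $i,j\in J_l$ we have $v_j\in L^i$. The claim is proved.

Since (C) fails, the procedure stops at a nonempty set $I$ for which
\[
I=J^0\supsetneq J^1\supsetneq\dots\supsetneq J^s=\emptyset,\qquad s\leq q.
\]
For $j\in I$ let $d_j$ be the largest $d$ with $j\in J^d$. Note that $d_j\leq q-1\leq k$.

\subsection{Second step: a polynomial identity}
Fix $d<s$. Let $\Gamma_d$ be the space of the $\gamma\in\R^I$ such that $\sum_{j\in I}\gamma_ja_j$ vanishes on $W(I,J^d)$. It is the orthogonal complement of the image of $W(I,J^d)$ under $(a_j)_{j\in I}$. So an index $j\in J^d$ belongs to $J^{d+1}$ if and only if $\gamma_j=0$ for all $\gamma\in\Gamma_d$. A real vector space is not a finite union of proper subspaces. Hence there is $\gamma^{(d)}\in\Gamma_d$ with
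\[
\gamma^{(d)}_j=0\ \text{ if } d<d_j,\qquad\gamma^{(d)}_j\neq0\ \text{ if } d=d_j .
\]
The annihilator of an intersection is the sum of the annihilators, so we can write
\begin{equation}\label{rel}
\sum_{j\in I}\gamma^{(d)}_ja_j=\sum_{j\in I}\beta^{(d)}_j,\qquad
\beta^{(d)}_j\in
\begin{cases}
(L^j)^\perp&\text{if } d\leq d_j,\\
(N^j)^\perp&\text{if } d>d_j.
\end{cases}
\end{equation}

For $d=0$ the left side is not zero, so $L^j\neq\R^n$ for some $j\in I$. By (G) we can choose a unit vector $w\in E_0$ outside all the $L_e\neq\R^n$. For each such $e$, the space $L_e^\perp$ has a basis made of forms which equal $1$ at $w$. We also choose a basis of each $N_e^\perp$. Since $(L^j)^\perp=\sum_{e\in{\mathcal E}_j}L_e^\perp$ and $(N^j)^\perp=\sum_{e\in{\mathcal E}_j}N_e^\perp$, we can expand $\beta_j^{(d)}$ in the former bases when $d\leq d_j$, and in the latter when $d>d_j$.

Now multiply \eqref{rel} by $z^d$ and sum over $d$. The polynomial $\gamma_j(z):=\sum_d\gamma_j^{(d)}z^d$ vanishes at $0$ exactly to the order $d_j$, and we get an identity
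\begin{equation}\label{poly}
\sum_{j\in I}\gamma_j(z)\,a_j=\sum_{\alpha\in X\cup Y}\pi_\alpha(z)\,\xi_\alpha\qquad(z\in\R).
\end{equation}
Here $X\neq\emptyset$ and $Y$ are disjoint finite sets and the $\pi_\alpha$ are real polynomials. Each $\alpha$ comes with indices $j(\alpha)\in I$ and $e(\alpha)\in{\mathcal E}_{j(\alpha)}$, and
\begin{itemize}
\item for $\alpha\in X$, we have $\xi_\alpha\in L_{e(\alpha)}^\perp$ and $\xi_\alpha(w)=1$;
\item for $\alpha\in Y$, we have $\xi_\alpha\in N_{e(\alpha)}^\perp$ and $\pi_\alpha(z)/\gamma_{j(\alpha)}(z)=O(z)$ as $z\to0$.
\end{itemize}

\subsection{Third step: the construction, and the proof of (a) and (c)}
Write $\eta:=\eta_k$, and let $K>0$ be a constant, to be chosen in the last step. For small $u>0$ let $\delta(u)$ be the integer power of $2$ such that
\[
Ku\,\eta(u)^{k+1}\leq\delta(u)<2Ku\,\eta(u)^{k+1}.
\]
Put $\theta_\alpha:=1/3$ for one index $\alpha\in X$, and $\theta_\alpha:=0$ for the others. For $\alpha\in X$ and small $u>0$, let $\zeta_\alpha(u)$ be the least element of $\delta(u)(\Z+\theta_\alpha)$ which is at least $\pi_\alpha(\eta(u))u$. For $\alpha\in Y$ put $\zeta_\alpha:=0$. Near $u=0$ we define
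\begin{equation}\label{rho}
\rho_\alpha(u):=\frac{\zeta_\alpha(u)-\pi_\alpha(\eta(|u|))\,u}{\gamma_{j(\alpha)}(\eta(|u|))}
\end{equation}
if $\alpha\in X$ and $u>0$, or if $\alpha\in Y$ and $u\neq0$. In the other cases $\rho_\alpha(u):=0$.

For $\alpha\in Y$, the function $\rho_\alpha$ is continuous and is $O(|u|\eta(|u|))$. For $\alpha\in X$, the numerator in \eqref{rho} lies in $[0,\delta(u))$. The modulus of the denominator is at least a positive constant times $\eta(u)^k$, because $d_{j(\alpha)}\leq k$. So $\rho_\alpha$ is a Borel function which is also $O(|u|\eta(|u|))$.

On a small ball we set
\[
r_e(x):=\sum_{\alpha:\,e(\alpha)=e}\rho_\alpha(\xi_\alpha(x)),\qquad h_j:=a_j+\sum_{e\in{\mathcal E}_j}r_e\quad(1\leq j\leq q).
\]
Every summand of $r_e$ is constant along $N_e$. Those with $\alpha\in X$ are constant along $L_e$, and the others are continuous. So $h$ has the pattern ${\mathcal S}$, and (a) holds.

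We have $n\geq2$, since $E_0\neq\{0\}$ and $q\geq1$. Complete $w$ to an orthonormal basis $w,w_2,\dots,w_n$. Put $\phi(x):=\langle w,x\rangle$, and take for the $g_i$ the forms $\epsilon\langle w,x\rangle\pm\langle w_l,x\rangle$, $2\leq l\leq n$. All these forms are positive at $w$. Evaluating \eqref{FJ} at $w$ shows that $\lambda^0$ and the $\lambda^i$ vanish, and then the $\mu^j$ vanish by independence. This is (c). We fix $\epsilon>0$ so small that
\begin{equation}\label{cone}
g_1(x),\dots,g_p(x)\geq0\quad\Longrightarrow\quad\xi_\alpha(x)\geq|x|/2\ \text{ for all }\alpha\in X.
\end{equation}

\subsection{Fourth step: the proof of (b)}
Suppose that $x$ is admissible and that $t:=|x|>0$ is small. Put $u_\alpha:=\xi_\alpha(x)$ and
\[
Q_\alpha(z):=\gamma_{j(\alpha)}(z)\,\rho_\alpha(u_\alpha)+\pi_\alpha(z)\,u_\alpha .
\]
The equation $h_j(x)=0$ reads $a_j(x)=-\sum_{j(\alpha)=j}\rho_\alpha(u_\alpha)$. So \eqref{poly} gives $\sum_\alpha Q_\alpha(z)=0$ for all $z$, and in particular for $z=\eta(t)$. On the other hand, \eqref{rho} and \eqref{cone} give $Q_\alpha(\eta(|u_\alpha|))=\zeta_\alpha(u_\alpha)$ for all $\alpha$.

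When $t$ is below a threshold which depends on $K$, we have $|\rho_\alpha(u_\alpha)|\leq|u_\alpha|$. Then $Q_\alpha$ is $C|u_\alpha|$-Lipschitz on $[0,1]$, where $C$ depends only on the polynomials in \eqref{poly}. With \eqref{slow} we obtain
\begin{equation}\label{upper}
\Big|\sum_{\alpha\in X}\zeta_\alpha(u_\alpha)\Big|\leq C\sum_{\alpha\in X\cup Y}|u_\alpha|\,\big|\eta(|u_\alpha|)-\eta(t)\big|\leq C_0\,t\,\eta(t)^{k+1},
\end{equation}
where $C_0$ depends neither on $K$ nor on $x$.

Let $\delta_*:=\min_{\alpha\in X}\delta(u_\alpha)$. Each $\delta(u_\alpha)/\delta_*$ is a nonnegative integer power of $2$. So the sum on the left of \eqref{upper} belongs to $\delta_*(\Z+2^m/3)$ for some integer $m\geq0$. As $3$ does not divide $2^m$, we get from \eqref{cone}, for small $t$,
\[
\Big|\sum_{\alpha\in X}\zeta_\alpha(u_\alpha)\Big|\geq\frac{\delta_*}3\geq\frac K6\,t\,\eta(t/2)^{k+1}\geq\frac K7\,t\,\eta(t)^{k+1}.
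\]
With $K>7C_0$ this contradicts \eqref{upper}. So (b) holds on a small enough ball. \qed

\begin{remark}
The procedure of the first step decides (C), with or without (G), by solving at most $q^3$ linear systems. It remains only to see that the relations \eqref{rel} exclude (C). Suppose that $(v_j)$ satisfies (C). Let $C_l$ be the last component which meets $I$, and take $j\in C_l\cap I$ with $d:=d_j$ minimal. By \eqref{blocks}, every $\beta_i^{(d)}$ vanishes at $v_j$. So \eqref{rel} gives $\gamma_j^{(d)}=0$, which is false.
\end{remark}

\section{Proof of Theorem \ref{th3}}
In this section $k=q-1$ and $F_i(\nu):=f_{i1}(\nu_1)+f_{i2}(\nu_2)+f_{i3}(\nu_3)$.

\subsection{First step: the proof of (a)}
The $\tau$-axis lies in $E_0$, so (G) holds. Let $(v_j)$ be a right inverse. For $i\leq k$, the $\nu^i$-part of $v_i$ has sum $1$, so there is an arc $i\to i+1$. The $y$-coordinate of $v_{k+1}$ is $1$, so there is a discontinuous arc $k+1\to1$. Hence (C) fails, and Theorem \ref{th2} applies.

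\subsection{Second step: a lemma of approximate linearity}
The next lemma is in the spirit of Hyers' stability theorem for Cauchy's equation \cite{Hy}, but its error is measured against the slope of the function.

\begin{lemma}\label{lin}
Let $0<d\leq R/3$, let $f_1,f_2,f_3$ be continuous on $[-4R,4R]$, and put $F(\nu):=\sum_lf_l(\nu_l)$. Suppose that the images under $F$ of the sections $\{\Sigma\nu=0\}$ and $\{\Sigma\nu=d\}$ of the cube $[-4R,4R]^3$ are at distance at least $g>0$. Then there is $M\geq g$ such that, for all intervals $[u,u+\ell]$ and $[v,v+\ell]$ contained in $[-R,R]$,
\begin{gather}
\big|(f_1(u+\ell)-f_1(u))-(f_1(v+\ell)-f_1(v))\big|\leq M,\label{la}\\
|f_1(u+\ell)-f_1(u)|\geq\frac{M\ell}{8d}\quad\text{if }\ell\geq16d.\label{lb}
\end{gather}
\end{lemma}

\begin{proof}
The two images are intervals. After changing the sign of $F$ if necessary, we have $F(\nu')\geq F(\nu)+g$ whenever $\Sigma\nu=0$ and $\Sigma\nu'=d$. Let $a,a',c,c'\in[-2R,2R]$ satisfy $a'+c'=a+c+d$. Taking $\nu=(a,-a-c,c)$ and $\nu'=(a',-a-c,c')$ gives
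\[
f_1(a')+f_3(c')\geq f_1(a)+f_3(c)+g.
\]
So, within $[-2R,2R]$, any increment of one of $f_1,f_3$ over a signed length $\ell+d$ exceeds by at least $g$ any increment of the other over the signed length $\ell$. We use this twice, passing through an increment of $f_3$ over the intermediate length. For $u,u',v,v'\in[-2R,2R]$ we obtain
\begin{equation}\label{incr}
v'-v=u'-u+2d\quad\Longrightarrow\quad f_1(v')-f_1(v)\geq f_1(u')-f_1(u)+2g.
\end{equation}

Let $M$ be the largest increment of $f_1$ over a subinterval of $[-2R,2R]$ of length $2d$. By \eqref{incr} with $u=u'$, all such increments are at least $2g$, so $M\geq g$. By \eqref{incr} again, every increment over a length $4d$ is at least $M$. For intervals as in the statement,
\[
f_1(u+\ell)-f_1(u)\leq f_1(v+\ell+2d)-f_1(v)\leq f_1(v+\ell)-f_1(v)+M,
\]
and \eqref{la} follows by symmetry.

Let $u_0$ minimize $f_1$ on $[-R,R]$. Increments over a length $2d$ are positive, so $u_0<-R+2d$. For $0\leq\ell'<4d$ we thus have $u_0+\ell'\leq R$ and $f_1(u_0+\ell')-f_1(u_0)\geq0$. By \eqref{la}, every increment over a length $\ell'$ in $[-R,R]$ is at least $-M$. Finally, write $\ell=4dm+\ell'$ with $m$ an integer and $0\leq\ell'<4d$. Then
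\[
f_1(u+\ell)-f_1(u)\geq(m-1)M\geq\Big(\frac\ell{4d}-2\Big)M,
\]
which gives \eqref{lb}.
\end{proof}

\subsection{Third step: a direction which is not tangent gives separated sections}
Let the terms of \eqref{chain} be $o(|x|\eta_k(|x|))$. By Lemma \ref{tan}, it suffices to prove that every $w=(\tau_0,w^1,\dots,w^k,0)\in E_0$ with $w^k_1\neq0$ is tangent. After scaling, $c:=w_1^k$ equals $1$ or $-1$.

Suppose that $w$ is not tangent. Then there is $\delta\in(0,1)$ such that, for all small $t>0$,
\begin{equation}\label{nozero}
h(x)\neq0\quad\text{whenever }|x-tw|_\infty\leq\delta t.
\end{equation}
Let $t\,\omega(t)$ be the supremum of all the functions $|r|$, $|f_{il}|$, $|F_i|$ over the arguments of maximum norm at most $(|w|_\infty+1)t$. By assumption $\omega(t)=o(\eta_k(t))$. From now on $t$ is small; in particular $\omega(t)\leq\delta/2$.

Put $S:=[-t\omega(t),t\omega(t)]$ and $Q_i:=tw^i+[-\delta t,\delta t]^3$. For $s\in S$ define
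\[
I_1(s):=\{s\},\qquad I_{i+1}(s):=F_i\big(\{\nu\in Q_i:\Sigma\nu\in I_i(s)\}\big)\quad(1\leq i\leq k).
\]
Since $\Sigma w^i=0$ and $F_i$ is continuous, induction shows that these sets are nonempty compact subintervals of $S$.

Suppose that some $y$ belongs to $I_{k+1}(s)$ for all $s\in S$, and take $s:=r(t\tau_0,y)\in S$. We can choose successively $\nu^k\in Q_k,\dots,\nu^1\in Q_1$ with $\Sigma\nu^i\in I_i(s)$, with $F_k(\nu^k)=y$, and with $F_i(\nu^i)=\Sigma\nu^{i+1}$ for $i<k$. Then $\Sigma\nu^1=s$, and the point $(t\tau_0,\nu^1,\dots,\nu^k,y)$ contradicts \eqref{nozero}.

So the compact intervals $I_{k+1}(s)$ have no common point, and therefore two of them, $I_{k+1}(s)$ and $I_{k+1}(s')$, are disjoint. If $I_i(s)$ meets $I_i(s')$, then $I_{i+1}(s)$ meets $I_{i+1}(s')$. Hence the distances $d_i:={\rm dist}(I_i(s),I_i(s'))$, which depend on $t$, satisfy
\[
0<d_i\leq2t\omega(t)\qquad(1\leq i\leq k+1).
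\]

For $i\leq k$, let $\sigma_i$ and $\sigma_i+d_i$ be the nearest endpoints of $I_i(s)$ and $I_i(s')$. The images under $F_i$ of the sections $\{\Sigma\nu=\sigma_i\}$ and $\{\Sigma\nu=\sigma_i+d_i\}$ of $Q_i$ are at distance at least $d_{i+1}$. Put $R:=\delta t/8$. The cube of center $tw^i+(0,0,\sigma_i)$ and half-side $4R$ lies in $Q_i$, and $16d_i\leq R$ for small $t$. So, after a translation, Lemma \ref{lin} applies with $d=d_i$ and $g=d_{i+1}$. It gives $M_i\geq d_{i+1}$ such that $f_{i1}$ satisfies \eqref{la} and \eqref{lb} on $[tw^i_1-R,tw^i_1+R]$.

With $\ell=R$, inequality \eqref{lb} yields $Rd_{i+1}/(8d_i)\leq2t\omega(t)$, that is, $d_{i+1}\leq128\,\delta^{-1}\omega(t)\,d_i$. Starting from $d_1\leq2t\omega(t)$, we conclude that
\begin{equation}\label{dk}
\frac{d_k}t=O\big(\omega(t)^k\big)=o\Big(\frac1{\log(1/t)}\Big).
\end{equation}

\subsection{Fourth step: the proof of (b)}
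Fix an integer $P\geq16/\delta$, put $\kappa:=1-1/P$, and consider the slopes
\[
D(t):=\frac{f_{k1}(ct)-f_{k1}(c\kappa t)}{ct-c\kappa t}.
\]
The points $ct$, $c\kappa t$, $c\kappa^2t$ lie in $[ct-R,ct+R]$. The intervals used in $D(t)$ and $D(\kappa t)$ have the lengths $P\ell$ and $(P-1)\ell$, where $\ell:=t/P^2$. So both slopes are averages of slopes over intervals of length $\ell$, and \eqref{la} gives $|D(\kappa t)-D(t)|\leq M_k/\ell$. For small $t$ we have $t/P\geq16d_k$, and \eqref{lb} gives $|D(t)|\geq M_k/(8d_k)>0$. With \eqref{dk} we get
\[
\Big|\frac{D(\kappa t)}{D(t)}-1\Big|\leq8P^2\,\frac{d_k}t=o\Big(\frac1{\log(1/t)}\Big).
\]
Take $t=\kappa^m$. Then $\log|D(\kappa^{m+1})|-\log|D(\kappa^m)|=o(1/m)$, and summation gives $\log|D(\kappa^m)|=o(\log m)$. But $|D(\kappa^m)|\leq2P\,\omega(\kappa^m)=o(m^{-1/k})$, so $\log|D(\kappa^m)|\leq-\frac1k\log m$ for large $m$. This contradiction shows that $w$ is tangent. \qed

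\section{Proofs of the corollaries}
\subsection{Proof of Corollary \ref{co1}}
The mappings in (i) are those whose pattern has one term in equation $j$, with $N_e=\{0\}$ and $L_e=L^j$. The graph of any right inverse contains all the possible arcs. So (C) means that the $v_j$ can be taken in $\bigcap_iL^i$, which is (ii). By Theorem \ref{th1}, (ii) implies (i). By Theorem \ref{th2}, the converse holds under (G). It remains to show that (i) fails when (G) fails.

In that case $E_0\subset L^j\neq\R^n$ for some $j$. So there is a nonzero form $\beta=\sum_ic_ia_i$ in $(L^j)^\perp$. If $c_j\neq0$, scale $\beta$ so that $c_j=1$, and put $h_i:=a_i$ for $i\neq j$. If $c_j=0$, scale it so that $c_l=1$ for some $l$, and put $h_l:=a_l-a_j^3$ and $h_i:=a_i$ for $i\neq j,l$. In both cases $\beta(x)$ has the same sign as $a_j(x)$ wherever the $h_i$ with $i\neq j$ vanish. Define
\[
h_j(x):=
\begin{cases}
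a_j(x)+|x|^2&\text{if }\beta(x)\geq0,\\
a_j(x)-|x|^2&\text{if }\beta(x)<0.
\end{cases}
\]
Then $h$ is as in (i), and $h^{-1}(0)=\{0\}$. Since $n>q$, there is a linear form $\phi$ which does not vanish on $E_0$. The rule fails for this $\phi$ and $p=0$. \qed

\subsection{Proof of Corollary \ref{co2}}
Each scalar equation of date $t$ has one term, with $N_e=\{z_t=0,\ u_t=0\}$. We take $L_e=\R^n$ if $f_t$ is assumed continuous, and $L_e=N_e$ otherwise.

(a) For an equation $j$ of date $t$, we build $v_j$ by running the linearized system from $z_0=0$ with a unit defect in equation $j$ and with $u_0=\dots=u_\theta=0$. Since $V=\R^d$, the later controls can be chosen so that $z_T=0$. This gives a right inverse, so the linearized equations are independent. In $v_j$, the states and controls vanish at all the dates up to $\min\{t,\theta\}$. So every arc from $j$ ends at a date greater than $\min\{t,\theta\}$. Hence cycles involve only dates greater than $\theta$, and Theorem \ref{th1} applies.

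(b) Here only $f_\theta$ is not assumed continuous, and (G) holds by hypothesis. Take a nonzero linear form $p_T$ which vanishes on $V$, and put $p_t:=p_{t+1}A_t$. Then $p_{t+1}B_t=0$ for $t>\theta$. As $z_T=0$, we have identically
\[
\sum_{t=\theta}^{T-1}p_{t+1}(z_{t+1}-A_tz_t-B_tu_t)=-p_{\theta+1}(A_\theta z_\theta+B_\theta u_\theta).
\]
The linearized equations are independent, so $p_{\theta+1}\neq0$. Let $j$ be an equation of date $\theta$ whose coefficient in $p_{\theta+1}$ is not zero. For any right inverse, evaluating the identity at $v_j$ shows that $(z_\theta,u_\theta)\neq0$ in $v_j$. So there is a discontinuous loop at $j$. Hence (C) fails, and Theorem \ref{th2} applies. \qed

\end{document}
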